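\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\tlam}{\tilde{\lambda}}
\newcommand{\blam}{\bar{\lambda}}
\newcommand{\htau}{\hat{\tau}}

\title{Sharp Revision Bounds for Constraint Identification\\
in Degenerate Nonlinear Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

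\begin{abstract}
A procedure of Wright separates the weakly active from the strongly
active constraints of a nonlinear program under the
Mangasarian-Fromovitz and second-order sufficient conditions, but only
within a neighborhood of unknown size. We determine how often the
classification must be revised, in the worst case, by a deterministic
scheme that follows convergent iterates, is given bounds on their
errors, and is eventually correct. For $n$ variables and $m$ inequality
constraints the answer is exactly $D=pm-p(p-1)/2$, where $p=\min(n,m)$,
as against $m$ for the active set alone. The lower bound holds on a
normalized class of strongly convex problems, even for schemes that
evaluate derivatives of all orders at points of their choice. Wright's
procedure can make $2^s$ revisions along a linearly convergent sequence
with $n,m=O(s^2)$. With suitable parameters and suitably spaced calls,
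however, it makes only $O(D)$ revisions on the strongly convex class.
\end{abstract}

\section{Introduction} \label{sec:intro}

Our subject is the inequality constrained nonlinear program
\begin{equation} \label{nlp}
\min_z \ \phi(z) \quad \mbox{subject to} \quad g(z)\le 0,
\end{equation}
in which $\phi:\R^n\to\R$ and $g:\R^n\to\R^m$ have locally Lipschitz
second derivatives. In terms of the Lagrangian
$\cL(z,\lambda)=\phi(z)+\lambda^Tg(z)$, the optimal multipliers at a
local solution $z^*$ are the vectors $\lambda^*$ that satisfy
\begin{equation} \label{kkt}
\cL_z(z^*,\lambda^*)=0,\quad g(z^*)\le 0,\quad \lambda^*\ge0,\quad
(\lambda^*)^Tg(z^*)=0.
\end{equation}
The active set $\cB=\{i \mid g_i(z^*)=0\}$ splits into two parts. The set
$\cB_+$ of {\em strongly active} indices consists of those $i$ for which
some optimal multiplier has $\lambda_i^*>0$, and the indices in
$\cB_0=\cB\setminus\cB_+$ are {\em weakly active}. We call
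$(\cB_+,\cB_0)$ the {\em partition}.

Wright~\cite{Wri03} showed that the partition can be recovered by linear
programming even when the multipliers are not unique and $\cB_0$ is not
empty. His Procedure ID0 is correct close enough to the primal-dual
solution set, and his stabilized sequential quadratic programming (SQP)
algorithm calls it only once when started close enough. The required
distance depends on the problem and is not known to the user. A code
that relies on the partition must therefore recompute it as the iterates
improve, and must sometimes change its answer. We ask how many such
{\em revisions} are unavoidable, and how close Procedure ID0 comes to
this number.

The first part of the paper (Section~\ref{sec:count}) answers the first
question. For deterministic schemes that are given error bounds and are
eventually correct, the least possible worst-case number of revisions is
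\begin{equation} \label{defD}
D=\sum_{i=1}^m\min(i,n)=pm-\frac{p(p-1)}{2},\qquad p=\min(n,m).
\end{equation}
The lower bound holds for strongly convex problems with absolute
smoothness and Slater constants, with all iterates as close to the
solution set as we please. At least $D-4m$ reversals of the verdict on a
{\em single} constraint can be forced, even when $\cB$ and an exact
optimal multiplier are known in advance. By contrast, $m$ revisions
suffice to find $\cB$, and $m$ suffice to find the whole partition if
strict complementarity or uniqueness of the multiplier is promised. The
quadratic count is thus caused by the combination of degeneracies that
Procedure ID0 was designed to handle.

The second part concerns Procedure ID0 itself. In
Section~\ref{sec:linear} we construct quadratic programs with $O(s^2)$
variables and constraints on which it makes $2^s$ revisions along a
linearly convergent sequence. In Section~\ref{sec:super} we show that
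this cannot happen if the residuals decrease with a fixed order $q>1$.
The count is then $O(D\log 2p+\log\log M)$, where $M$ bounds the
dimensions, the data, and the constants in the constraint qualification
and in a primal error bound. On the strongly convex class, a suitable
choice of parameters and spacing of the calls gives $O(D)$, which is
optimal up to a constant factor.

Procedure ID0 builds on the test for $\cB$ of Facchinei, Fischer, and
Kanzow~\cite{FFK98}, who also identified $\cB_+$ when the multiplier is
unique. Further identification techniques were given by Oberlin and
Wright~\cite{OW06} and Lewis and Wright~\cite{LW11}. Nutini, Schmidt, and
Hare~\cite{NSH19} bounded the number of proximal gradient iterations that
precede identification in terms of a strict complementarity margin, and
D\'{\i}az et al.~\cite{DILY26} studied identification for degenerate
primal-dual problems. Curtis, Robinson, and Zebiane~\cite{CRZ25} exposed
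a limitation of identification from noisy data by means of two problems
in which one constraint is respectively weakly active and inactive. Our
lower bound can be seen as iterating an argument of this kind $D$ times.
We know of no earlier bounds on the number of revisions of the partition.

The idea of counting revisions goes back to Putnam~\cite{Put65}. Its
equivalence with Hertling's levels of discontinuity is described by de
Brecht~\cite{dB13}, and Ziegler~\cite{Zie12} determined related measures
for problems in linear algebra. Our notion of depth and
Lemma~\ref{lem:nested} are instances of that general theory. The
construction in Section~\ref{sec:linear} adapts the folding devices of
Ben-Tal and Nemirovski~\cite{BN01} and, more closely, of Allamigeon,
Benchimol, Gaubert, and Joswig~\cite{ABGJ18}. The pigeonhole argument of
Lemma~\ref{lem:scales} is of the kind used by Strassen~\cite{Str74}.

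Our results concern the worst case in exact arithmetic. The hard problem
in Section~\ref{sec:count} depends on the scheme, and the revisions may
occur at extremely small distances from the solution. The results limit
identification rather than the convergence rate of stabilized SQP, which
Fern\'andez and Solodov~\cite{FS10} showed to be locally superlinear
without any identification step.

\section{Assumptions, Notation, and Identification Schemes}
\label{sec:basic}

We write $\cS_\lambda$ for the set of optimal multipliers,
$\cS=\{z^*\}\times\cS_\lambda$, and $\delta(z,\lambda)$ for the distance
from $(z,\lambda)$ to $\cS$. Unmarked norms are Euclidean or induced by
the Euclidean norm, while $\|\cdot\|_\infty$ is the largest absolute
value of an entry. The vector of ones is $e$, the unit vectors are $e_i$,
and logarithms have base $2$. The columns of the $n\times m$ matrix
$\nabla g$ are the constraint gradients. We work under the hypotheses of
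\cite{Wri03}.

\begin{assumption} \label{ass:standing}
The set $\cS_\lambda$ is nonempty. The Mangasarian-Fromovitz condition
(MFCQ) holds: some $y$ has $\nabla g_i(z^*)^Ty<0$ for all $i\in\cB$.
Finally, $v^T\cL_{zz}(z^*,\lambda^*)v>0$ for every
$\lambda^*\in\cS_\lambda$ and every $v\neq0$ with $\nabla g_i(z^*)^Tv=0$
for $i\in\cB_+$ and $\nabla g_i(z^*)^Tv\le0$ for $i\in\cB_0$.
\end{assumption}

For the lower bounds we use a much smaller class. Let $\cP$ consist of
the problems in which each $f\in\{\phi,g_1,\dots,g_m\}$ is in
$C^\infty(\R^n)$ and
\begin{equation} \label{classP}
\sup\|\nabla^2f-I\|<\tfrac12,\quad \sup\|\nabla^3f\|<1,\quad
\|\nabla f(0)\|<2,\quad |f(0)|<1,\quad g(-e_n)<-\tfrac14 e .
\end{equation}
Such a problem is strongly convex and has a Slater point. It therefore
has a unique solution, at which Assumption~\ref{ass:standing} holds.

The {\em data} at a point $z$ are
$x(z)=(\nabla g(z),-\nabla\phi(z),g(z))$, and we put $x^*=x(z^*)$. For a
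triple $x=(A,b,c)\in\R^{n\times m}\times\R^n\times\R^m$, we denote the
columns of $A$ by $a_i$ and define
\begin{align*}
\Lambda(x)&=\{\lambda\ge0\mid A\lambda=b,\ c^T\lambda=0\},\\
\cX&=\{x\mid c\le0,\ \Lambda(x)\ne\emptyset,\
 c+A^Ty<0\mbox{ for some }y\}.
\end{align*}
The last condition is a restatement of MFCQ. Under
Assumption~\ref{ass:standing} we thus have $x^*\in\cX$ and
$\cS_\lambda=\Lambda(x^*)$. The partition is a function of $x^*$, which
is defined on all of $\cX$ and is denoted by $\pi$.

A sequence $(z^k,\lambda^k,r_k)$, $k=0,1,\dots$, is {\em admissible} for
a problem if $r_k\to0$ and
\[
\lambda^k\ge0,\qquad 0<\delta(z^k,\lambda^k)\le r_k,\qquad
\|x(z^k)-x^*\|_\infty\le r_k .
\]
A {\em scheme} is a deterministic rule that acts as follows at step $k$.
It receives $(z^k,\lambda^k,r_k)$ and names finitely many further points.
It is then told the values and all existing derivatives of $\phi$ and $g$
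at $z^k$ and at these points, and it announces a partition
$(\cA_+,\cA_0)$. Memory and computation are unlimited, and the scheme may
stay silent for some steps before its first announcement. A
{\em revision} is an announcement that differs from the preceding one.
The scheme is {\em consistent} on a class of problems if, for each problem
in the class and each admissible sequence, it announces $\pi(x^*)$ from
some step on. Since a scheme can name its own points, the definition
covers methods that generate their own iterates.

We next recall Procedure ID0 from \cite[Section~3.1]{Wri03}. It has
parameters $0<\htau<\tau<1$ and is based on the residual
\[
\eta=\eta(z,\lambda)=
\bigl\|\bigl(\cL_z(z,\lambda),\ \min(\lambda,-g(z))\bigr)\bigr\|,
\]
which we always take to be positive, and on the sets
\[
\cA=\{i\mid g_i(z)\ge-\eta^\tau\},\qquad
\cF=\{\tlam\ge0\mid \tlam_i=0\ (i\notin\cA),\
\|\cL_z(z,\tlam)\|_\infty\le\eta^\tau\}.
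\]

\begin{tabbing}
\qquad\=\qquad\=\kill
\>{\bf Procedure ID0}\\
\>$\hat\cA\leftarrow\{i\in\cA\mid\lambda_i<\eta^{\htau}\}$;\\
\>{\bf repeat}\\
\>\>let $\tlam$ be any maximizer of $\sum_{i\in\hat\cA}\tlam_i$ over $\cF$;\\
\>\>delete from $\hat\cA$ every $i$ with $\tlam_i\ge\eta^{\htau}$;\\
\>{\bf until} nothing is deleted;\\
\>return $\cA_+=\cA\setminus\hat\cA$ and $\cA_0=\hat\cA$.
\end{tabbing}
If a linear program has no solution, we let the procedure return two empty
sets. Wright proved that under Assumption~\ref{ass:standing} the output is
$(\cB_+,\cB_0)$ whenever $\delta(z,\lambda)>0$ is small enough, so that
the procedure is a consistent scheme. We also need the following
elementary property.

\begin{lemma} \label{lem:ID0}
Suppose that $\cF$ is bounded and contains the vector obtained from
$\lambda$ by zeroing the components outside $\cA$. For $i\in\cA$, let
$\blam_i=\max\{\tlam_i\mid\tlam\in\cF\}$. If $\blam_i<\eta^{\htau}$, then
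$i\in\cA_0$. If $\blam_i\ge m\eta^{\htau}$, then $i\in\cA_+$.
\end{lemma}
\begin{proof}
An index of $\cA$ is omitted or deleted from $\hat\cA$ only if some point
of $\cF$ has $\tlam_i\ge\eta^{\htau}$. If $i$ remains in $\hat\cA$ to the
end, then $\blam_i$ is at most the optimal value of the last linear
program, which is less than $m\eta^{\htau}$.
\end{proof}

\section{Counting Revisions} \label{sec:count}

We first show that a chain of ever smaller perturbations of the data
forces one revision for each link. We then construct long chains,
obtaining Theorems~\ref{th:lower} and~\ref{th:single}. Finally, we give a
scheme that never makes more than $D$ revisions.

\subsection{Forcing Revisions}

A {\em pair} is a point $w=(x,\lambda)$ with $x\in\cX$ and
$\lambda\in\Lambda(x)$. Fix a set $\cZ$ of pairs and a function $\psi$ of
the partition, and write $\psi(w)$ for $\psi(\pi(x))$. Every $w\in\cZ$ has
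{\em depth} at least $0$. It has depth at least $d+1$ if it is a limit of
pairs $w'\in\cZ$ of depth at least $d$ with $\psi(w')\neq\psi(w)$. Thus
$w$ has depth at least $d$ if we can make $d$ successive {\em moves} from
it within $\cZ$, each of which changes $\psi$ and can be made arbitrarily
small once the earlier moves are fixed.

\begin{lemma} \label{lem:adversary}
Let $((A,b,0),\lambda)\in\cZ$ have depth at least $d$, where the last row
of $A$ is $e^T$, $\|b\|<2$, and $\|a_i\|<2$ for all $i$. Let $r_k\to0$ be
any positive sequence. For every scheme that is consistent on $\cP$, there
are a problem in $\cP$ and an admissible sequence $(z^k,\lambda^k,r_k)$
along which the value of $\psi$ at the announced partition changes at
least $d$ times. Moreover, $x^*$ and each $\lambda^k$ are components of
pairs in $\cZ$.
\end{lemma}
\begin{proof}
A {\em position} consists of a problem in $\cP$ with solution $z^*$, a
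multiplier $\lambda^*$ with $(x^*,\lambda^*)\in\cZ$, and the record of
finitely many steps of the scheme on this problem. We require that no
recorded point of evaluation equals $z^*$, and that each recorded iterate
satisfies
\begin{equation} \label{strict}
\|z^k-z^*\|>0,\qquad \|(z^k,\lambda^k)-(z^*,\lambda^*)\|<r_k,\qquad
\|x(z^k)-x^*\|_\infty<r_k .
\end{equation}

We first show that a position can be perturbed without altering its
record. Take a compactly supported $\chi\in C^\infty(\R^n)$ that equals
$1$ near $z^*$ and vanishes near every recorded point of evaluation. Given
$z'$ near $z^*$ and $(x',\lambda')\in\cZ$ near $(x^*,\lambda^*)$, with
$x'=(A',b',c')$, replace $\phi$ and $g$ by
\begin{equation} \label{modify}
\begin{split}
&\phi(z)-\chi(z)\,(b'+\nabla\phi(z'))^T(z-z'),\\
&g(z)+\chi(z)\left[c'-g(z')+(A'-\nabla g(z'))^T(z-z')\right].
\end{split}
\end{equation}
The new data at $z'$ are $x'$. The added terms and each of their
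derivatives tend uniformly to zero as $(z',x')\to(z^*,x^*)$. For small
perturbations, therefore, the strict inequalities \eqref{classP} and
\eqref{strict} persist, and $z'$ solves the new convex problem with
multiplier $\lambda'$. We obtain a position with the same record.

Next we claim that any position with pair $(x^*,\lambda^*)$ can be
continued to a position with the same pair whose last announcement is
$\pi(x^*)$. At each further step $k$, supply $\lambda^k=\lambda^*$ and a
point $z^k$ that satisfies \eqref{strict}. If the points named by the
scheme include $z^*$, then before answering use \eqref{modify}, with the
pair unchanged, to move the solution off this finite set. Make the
perturbation so small that the solution, the functions, and their
derivatives up to order $k+3$ change by less than $2^{-k}$. Require also
that each of the finitely many inequalities \eqref{classP} and
\eqref{strict} keeps more than half of the margin it had when first
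encountered in this continuation.

Suppose that $\pi(x^*)$ is never announced. The problems then converge,
with all their derivatives, to a problem in $\cP$, and their solutions
converge to a point at which the limit problem has data $x^*$. This point
solves the limit problem. The supplied sequence is admissible for that
problem, and all the answers given are correct for it. This contradicts
consistency and proves the claim.

Now start with an empty record and the problem
\[
\phi(z)=\tfrac12\|z\|^2-b^Tz,\qquad g_i(z)=\tfrac12\|z\|^2+a_i^Tz,
\]
which lies in $\cP$ and has $z^*=0$ and $x^*=(A,b,0)$. Continue until the
correct partition is announced. Then use \eqref{modify} to pass to a
nearby pair of depth at least $d-1$ with a different value of $\psi$, and
continue until its partition is announced. After $d$ such passages we have
the required changes. We keep the last problem and complete the sequence
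admissibly, using its multiplier $\lambda^*$.
\end{proof}

\subsection{Long Chains of Perturbations}

In both constructions the last row of $A$ is $e^T$, so that MFCQ holds
with $y=-e_n$. When $b=\beta e_n$ with $\beta>0$ and $c=0$, the
multipliers are obtained by normalizing the nonzero nonnegative solutions
of the homogeneous equations in rows $1,\dots,n-1$.

\begin{lemma} \label{lem:chain}
Let $\cZ$ be the set of all pairs, and let $\psi$ be the whole partition.
Then the pair $((e_ne^T,0,0),0)$ has depth at least $D$.
\end{lemma}
\begin{proof}
Initially all constraints are weakly active. The first move sets
$b=\beta e_n$ and $\lambda=\beta e_m$ for a small $\beta>0$, and makes
them all strongly active.

We now fill rows $1,\dots,p-1$ in turn. After row $i$ is filled, there
will be $\omega_i>0$ with the following property.
\begin{itemize}
\item[(H$_i$)] If $\lambda_m=1$ and
$\lambda_{i+1},\dots,\lambda_{m-1}\in[0,\omega_i]$, then back substitution
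in rows $1,\dots,i$ gives positive values of $\lambda_1,\dots,\lambda_i$.
\end{itemize}
In particular, all constraints will be strongly active. The multiplier
$\lambda^{[i]}$ in our pair will be the normalized solution with
$\lambda_{i+1}=\dots=\lambda_{m-1}=0$. For $i=0$ these statements hold
with $\omega_0=1$.

To fill row $i$, give its entries in columns $j=i,\dots,m-1$ small
positive values $t_j$, one at a time. Once $t_j$ is in place, the row
forces $\lambda_i=\dots=\lambda_j=0$, while (H$_{i-1}$) shows that all
other components can be positive. Hence $\cB_0=\{i,\dots,j\}$, and each
move changes the partition. The vector $\lambda^{[i-1]}$ remains a
multiplier during these moves.

Next put $-t_m$ in column $m$, where $0<t_m\le t_i\omega_{i-1}$, so that
the row reads
\[
t_i\lambda_i+\dots+t_{m-1}\lambda_{m-1}=t_m\lambda_m .
\]
Choose $\omega_i\in(0,\omega_{i-1}]$ with
$\omega_i(t_{i+1}+\dots+t_{m-1})<t_m$. Under the hypothesis of (H$_i$),
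the row gives $\lambda_i\in(0,\omega_{i-1}]$, so (H$_i$) follows from
(H$_{i-1}$). Thus $\cB_0$ is empty again. This move too can be made
arbitrarily small, because $\lambda^{[i]}\to\lambda^{[i-1]}$ as
$t_m\to0$. Row $i$ has contributed $m-i+1$ moves.

Finally, give $c_p,\dots,c_{m-1}$ small negative values, one at a time.
The vector $\lambda^{[p-1]}$ remains a multiplier, and each move removes an
index from $\cB$. The total number of moves is
\[
1+\sum_{i=1}^{p-1}(m-i+1)+(m-p)=\sum_{i=1}^{p}(m-i+1)=D. \qedhere
\]
\end{proof}

Lemmas~\ref{lem:adversary} and~\ref{lem:chain} together give our main
lower bound.

\begin{theorem} \label{th:lower}
Let $r_k\to0$ be any positive sequence. For every scheme that is
consistent on $\cP$, there are a problem in $\cP$ and an admissible
sequence $(z^k,\lambda^k,r_k)$ on which the scheme makes at least $D$
revisions.
\end{theorem}

The next result shows that nearly as many revisions can be concentrated on
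one constraint, and that knowledge of $\cB$ and of a multiplier does not
prevent them.

\begin{theorem} \label{th:single}
Let $n\ge3$ and $m\ge4$, and let $r_k\to0$ be any positive sequence. For
every scheme that is consistent on $\cP$, there are a problem in $\cP$
with $\cB=\{1,\dots,m\}$ and $e_m\in\cS_\lambda$, and an admissible
sequence $(z^k,e_m,r_k)$, on which the scheme reverses its verdict on
whether $1\in\cB_+$ at least $D-4m$ times.
\end{theorem}
\begin{proof}
Let $\cZ$ consist of the pairs with $c=0$ and $\lambda=e_m$, and let
$\psi$ record whether $1\in\cB_+$. Multiplying $A$ and $b$ on the left by
a nonsingular matrix is a homeomorphism of $\cZ$ that preserves $\psi$,
and hence preserves depth. In estimating depth, we may therefore perform
row operations between moves. Throughout, $b=a_m=e_n$ and the last row of
$A$ is $e^T$.

Let $H$ be the largest odd integer not exceeding $n-2$. For odd
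$\ell\le m-1$, put $h=\min(\ell,H)$. We say that $A$ is in
{\em state $\ell$} if its first $n-1$ rows have the form
\[
\begin{bmatrix} I_h & * & 0\\ 0&0&0\\ 0& t^T&0\end{bmatrix},
\qquad t\in\R^{\ell-h},\quad t>0,
\]
where the column blocks have widths $h$, $\ell-h$, and $m-\ell$, and the
bottom block is row $n-1$. In this state, row $n-1$ forces
$\lambda_{h+1}=\dots=\lambda_\ell=0$, and the first $h$ rows then force
$\lambda_1=\dots=\lambda_h=0$. Constraint $1$ is weakly active.

Suppose that $\ell\le m-3$, and write $u=\lambda_{\ell+1}$ and
$v=\lambda_{\ell+2}$. We reach state $\ell+2$ in $2h$ moves. In describing
the rows we omit $\lambda_{h+1},\dots,\lambda_\ell$, which remain zero.
All new coefficients are positive and arbitrarily small.
\begin{enumerate}
\item Change row $1$ to $\lambda_1=\epsilon_1u$. Constraint $1$ becomes
strongly active.
\item For $i=2,\dots,h$, make two moves. First change row $i$ to
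$\lambda_i+\epsilon_iu=0$. This forces $u=0$, so constraint $1$ becomes
weakly active. Then change the row to
$\lambda_i+\epsilon_iu=\epsilon_i'v$. Taking $u=1$ and $v$ large shows
that constraint $1$ is strongly active again.
\item Force $u=v=0$ in one move, so that constraint $1$ becomes weakly
active. If $\ell\ge H$, do so by making the entries of row $n-1$ in
columns $\ell+1$ and $\ell+2$ positive; the result is in state $\ell+2$.
If $\ell<H$, make the diagonal entries in rows $\ell+1$ and $\ell+2$
positive instead. The leading block of order $\ell+2\le H$ is then upper
triangular and nonsingular, and multiplying these rows by its inverse
gives state $\ell+2$.
\end{enumerate}
Since $H\ge n-3$, the pair in state $1$ has depth at least
\[
\sum_{\ell\le m-3,\ \ell\ \mathrm{odd}}2\min(\ell,H)
\ \ge\ \sum_{i=1}^{m-4}\min(i,n-3)
\ \ge\ \sum_{i=1}^{m-4}\bigl(\min(i+4,n)-4\bigr).
\]
By \eqref{defD}, the last sum is at least $D-10-4(m-4)\ge D-4m$.
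Lemma~\ref{lem:adversary} applies to this pair and gives the result.
\end{proof}

\subsection{A Scheme with the Fewest Revisions}

We now show that $D$ revisions are enough. The reason is that $D$ bounds
the dimension of $\cX$ once rotations of the variables and scalings of the
constraints are factored out.

\begin{lemma} \label{lem:nested}
Let $\cX\supset\cX_0\supset\dots\supset\cX_{d+1}=\emptyset$, with each
$\cX_j$ closed relative to $\cX_0$. Suppose that the restriction of
$\psi\circ\pi$ to $\cX_j$ is locally constant at each point of
$\cX_j\setminus\cX_{j+1}$. Then there is a scheme announcing values of
$\psi$, and using only $x(z^k)$ and $r_k$, that is eventually correct and
makes at most $d$ revisions whenever $x^*\in\cX_0$ and the sequence is
admissible.
\end{lemma}
\begin{proof}
The sets
\[
\cU_k=\{x\in\cX_0\mid \|x-x(z^l)\|_\infty\le r_l,\ l=0,\dots,k\}
\]
are nested, contain $x^*$, and have diameters that tend to zero. Let $j_k$
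be the largest $j$ for which $\cU_k$ meets $\cX_j$. If $\psi\circ\pi$ is
constant on $\cU_k\cap\cX_{j_k}$, announce its value. Otherwise repeat the
last announcement, if there is one.

The index $j_k$ never increases. While it stays fixed, the sets
$\cU_k\cap\cX_{j_k}$ are nested and nonempty, so at most one new value is
announced. There are thus at most $d$ revisions. If
$x^*\in\cX_j\setminus\cX_{j+1}$, then for large $k$ the set $\cU_k$ misses
$\cX_{j+1}$, and $\psi\circ\pi$ equals $\psi(\pi(x^*))$ on
$\cU_k\cap\cX_j$.
\end{proof}

\begin{theorem} \label{th:upper}
There is a scheme, using only $x(z^k)$ and $r_k$, that is consistent on
the class of all problems satisfying Assumption~\ref{ass:standing} and
makes at most $D$ revisions on every admissible sequence.
\end{theorem}
\begin{proof}
We use the facts about semialgebraic sets listed in
Appendix~\ref{app:sa}. For $x\in\cX$, MFCQ implies that $(a_i,c_i)\ne0$
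for every $i$. Scale each $(a_i,c_i)$ to unit length to obtain $\hat A$
and $\hat c$, and define
\[
\Gamma(x)=\bigl([\hat A\ \ b]^T[\hat A\ \ b],\ \hat c\bigr),
\qquad \cY=\Gamma(\cX).
\]
The map $\Gamma$ is continuous and semialgebraic. Two $n\times(m+1)$
matrices with the same Gram matrix differ by an orthogonal factor on the
left. Neither this factor nor the scaling affects the partition. Hence
$\pi=\bar\pi\circ\Gamma$ for a function $\bar\pi$ on $\cY$ with finitely
many level sets, all semialgebraic.

We claim that $\dim\cY\le D$. By QR factorization, each point of $\cY$ is
the image of a triple in $\cX$ for which $A$ is upper trapezoidal and every
$(a_i,c_i)$ has unit length. Fix the active set $\cB$. The column $a_i$ has
$\min(i,n)$ free entries. For $i\notin\cB$, the vector $(a_i,c_i)$ lies on
a sphere of dimension $\min(i,n)$. For $i\in\cB$, it lies on a sphere of
dimension $\min(i,n)-1$. The vector $b=\sum_{i\in\cB}\lambda_ia_i$ adds
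$|\cB|$ parameters. The total is $\sum_i\min(i,n)=D$, which proves the
claim.

Let $\cY_0=\cY$, and let $\cY_{j+1}$ be the set of points of $\cY_j$ at
which the restriction of $\bar\pi$ to $\cY_j$ is not locally constant.
This set is semialgebraic and closed in $\cY_j$. Each of its points lies in
$\overline{E}\setminus E$ for some level set $E$ of that restriction, so
$\dim\cY_{j+1}<\dim\cY_j$ whenever $\cY_j\neq\emptyset$. Therefore
$\cY_{D+1}=\emptyset$, and Lemma~\ref{lem:nested} applies with
$\cX_j=\Gamma^{-1}(\cY_j)$.
\end{proof}

The count drops to $m$ if we ask for less or remove either kind of
degeneracy.

\begin{corollary} \label{co:m}
Under Assumption~\ref{ass:standing}, the least worst-case number of
revisions needed to identify $\cB$ alone is $m$. The whole partition can be
identified with at most $m$ revisions on the problems with
$\cB_0=\emptyset$, and also on the problems with a unique multiplier.
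\end{corollary}
\begin{proof}
For $\cB$, apply Lemma~\ref{lem:nested} with
$\cX_j=\{x\in\cX\mid|\cB|\ge j\}$. This also covers the case
$\cB_0=\emptyset$. For the lower bound, start from $((e_ne^T,0,0),0)$,
make the $c_i$ negative one at a time, and apply
Lemma~\ref{lem:adversary}.

Now let $\cX_0$ be the set of $x\in\cX$ with a unique multiplier
$\lambda(x)$. The identity $\lambda(x)^T(c+A^Ty)=b^Ty$ and MFCQ show that
$\lambda(\cdot)$ is locally bounded on $\cX_0$. Its graph is relatively
closed, so it is continuous. Hence, near any point of $\cX_0$, strongly
active indices stay strongly active and inactive indices stay inactive.
Lemma~\ref{lem:nested} applies with
$\cX_j=\{x\in\cX_0\mid|\cB_0|\ge j\}$.
\end{proof}

The scheme of Theorem~\ref{th:upper} must decide general semialgebraic
questions, and we do not claim that it is efficient. We turn therefore to
Procedure ID0, which needs only linear programs.

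\section{Procedure ID0 and Linear Convergence} \label{sec:linear}

Put $\theta=\htau/\tau$ and $\nu=\min(\theta,1-\theta)$. By
Lemma~\ref{lem:ID0}, Procedure ID0 in effect relaxes the multiplier
equations by $\rho=\eta^\tau$ and compares the largest possible value of
$\tlam_i$ with $\rho^\theta$. We build a small system in which this value
oscillates about $\rho^\theta$ many times, working first with exponents.

A {\em circuit} is a finite list of functions of $t$, called nodes. The
first two are the inputs $0$ and $t$. Every other node has the form
$\min(f',f'')+\kappa$ or $\max(f',f'')+\kappa$, where $f'$ and $f''$ are
earlier nodes and $\kappa\in\R$.

\begin{lemma} \label{lem:circuit}
Fix $\theta\in(0,1)$. For each integer $s\ge1$ and $T=2^s$, there is a
circuit with $O(s^2)$ nodes, all bounded in absolute value by $4T$ on
$[0,T]$, that has a node $f_*$ with
\[
(-1)^j\bigl(f_*(j)-\theta j\bigr)\ge\nu/4,\qquad j=0,1,\dots,T.
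\]
If $\theta=1/2$, then $2s+4$ nodes suffice.
\end{lemma}
\begin{proof}
A {\em fold} of width $W$ is the map
\[
(f',f'')\mapsto\bigl(\min(f',f'')+W/4,\ \max(f',f'')-W/4\bigr).
\]
It is nonexpansive in $\|\cdot\|_\infty$, preserves the mean, and replaces
the difference $\Delta=f''-f'$ by $|\Delta|-W/2$. An {\em $l$-cascade} of
width $W$ consists of successive folds of widths $W,W/2,\dots,W/2^{l-1}$.
If $|\Delta|\le W$ initially, then all nodes of the cascade are within
$W/4$ of the mean, and its two outputs are within $W/2^{l+1}$ of the mean.

If moreover $l\ge2$ and $\Delta=jW/2^{l-1}$ for an integer $j$, then the
final difference is $(-1)^jW/2^l$. This is checked directly for $l=2$. For
$l\ge3$ it follows by induction, since the first fold replaces $(j,l,W)$
by $(|j|-2^{l-2},\,l-1,\,W/2)$ and so preserves the parity of $j$.

We next approximate $\zeta t$ on $[0,T]$, for a given $\zeta\in[0,1)$ with
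binary digits $\zeta_1,\zeta_2,\dots$. Let
$l=s+\lceil\log(12/\nu)\rceil$ and $f_0=0$. For $i=1,\dots,l$, let $f_i$
be an output of an $l$-cascade of width $2T$ applied to $f_{i-1}$ and the
input $\zeta_{l+1-i}\,t$. Exact means would stay in $[0,T]$ and end with
$t\sum_{i\le l}\zeta_i2^{-i}$. Each cascade halves the previous error and
adds at most $T/2^l$. By induction the error stays below $2T/2^l\le T$, so
that the requirement $|\Delta|\le2T$ is always met. Hence
$|f_l-\zeta t|\le3T/2^l\le\nu/4$. We have used $2l^2$ nodes, all bounded
by $4T$.

Finally, consider the two functions $(\theta-\nu)t$ and $(\theta+\nu)t$,
and apply to them an $(s+1)$-cascade of width $W=2\nu T$. At $t=j$ we have
$\Delta=jW/2^s$, so the second output is $\theta j+(-1)^j\nu/2$. One of
the two functions is an input, and both are inputs when $\theta=1/2$.
Replacing the other by its approximation changes each node of the cascade
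by at most $\nu/4$. We take $f_*$ to be the resulting second output.
\end{proof}

\begin{theorem} \label{th:exp}
Fix $0<\htau<\tau<1$. For each integer $s\ge1$, there are a strictly convex
quadratic program with $n,m=O(s^2)$ that satisfies
Assumption~\ref{ass:standing} at $z^*=0$, and an optimal multiplier
$\lambda^*$, such that along the sequence
$(z^k,\lambda^k)=(2^{-k}e_n,\lambda^*)$, Procedure ID0 reverses its verdict
on one constraint at least $2^s$ times. If $\htau=\tau/2$, then we can take
$n,m=O(s)$.
\end{theorem}
\begin{proof}
Take the circuit of Lemma~\ref{lem:circuit}, and let $S$ be its number of
nodes. Choose an integer $L\ge5T/\nu$, and let $\omega=2^{-\tau J}$, where
the integer $J$ is so large that $\omega^{\nu/4}\le4^{-S}$. Introduce a
nonnegative variable $\lambda_f$ for each node $f$, subject to
\[
\begin{array}{ll}
\lambda_f\le\omega^{\theta L} & \mbox{if $f$ is the input $0$},\\[2pt]
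\omega^{(1-\theta)L}\lambda_f\le0 & \mbox{if $f$ is the input $t$},\\[2pt]
\lambda_f\le\omega^\kappa\lambda_{f'},\quad
\lambda_f\le\omega^\kappa\lambda_{f''}
 & \mbox{if $f=\max(f',f'')+\kappa$},\\[2pt]
\lambda_f\le\omega^\kappa(\lambda_{f'}+\lambda_{f''})
 & \mbox{if $f=\min(f',f'')+\kappa$}.
\end{array}
\]
Divide the inequalities of the last two kinds by $\max(1,\omega^\kappa)$,
and then give each inequality a nonnegative slack variable. Add one more
nonnegative variable, and an equation stating that all the variables sum
to $1$. Append $0=0$ as the last equation. We obtain a system $A\lambda=b$,
$\lambda\ge0$, with $n\le2S+2$ rows and $m\le3S+1$ columns. It has a
solution $\lambda^*$ in which all node variables vanish.

The quadratic program is
\[
\min_z\ \tfrac12\|z\|^2-b^Tz\quad\mbox{subject to}\quad A^Tz\le0 .
\]
Its solution is $0$, with multiplier $\lambda^*$, and the row of ones gives
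MFCQ. Since the last row of $[A\ \ b]$ is zero, we have $g(z^k)=0$ and
$\eta=2^{-k}$. Thus $\cA=\{1,\dots,m\}$, and
\[
\cF=\{\lambda\ge0\mid\|A\lambda-b\|_\infty\le\rho\},\qquad\rho=\eta^\tau .
\]
This set is bounded and contains $\lambda^*$, so Lemma~\ref{lem:ID0}
applies.

Take $k=J(L+j)$ with $j\in\{0,\dots,T\}$, so that $\rho=\omega^{L+j}$. Put
$\mu_f=\omega^{\theta L+f(j)}$. Since $|f(j)|\le4T$ and $\nu L\ge5T$, we
have $\rho\le\mu_f\le\omega$. We claim that
\begin{equation} \label{sandwich}
\mu_f\le\blam_f\le3^S\mu_f\qquad\mbox{for every node $f$.}
\end{equation}
The values $\lambda_f=\mu_f$ satisfy every inequality of the system except
the one for the input $t$, which they violate by exactly $\rho$. The slacks
needed are at most $2\omega$, so the node and slack variables sum to at
most $5S\omega<1$. These values therefore extend to a point of $\cF$, which
proves the lower bound.

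For the upper bound, we show that every $\lambda\in\cF$ has
$\lambda_f\le3^i\mu_f$ at the $i$th node. For the inputs we have
$\lambda_f\le2\mu_f$. At any other node, the relaxation adds
$\max(1,\omega^\kappa)\rho$ to the right-hand sides displayed above. This
amount is at most $\mu_f$, because $\mu_f\ge\rho$ and $\mu_f$ equals
$\omega^\kappa\mu_{f'}$ or $\omega^\kappa\mu_{f''}$. By induction,
$\lambda_f\le(2\cdot3^{i-1}+1)\mu_f\le3^i\mu_f$, and \eqref{sandwich}
follows.

Now $\mu_{f_*}=\omega^{f_*(j)-\theta j}\eta^{\htau}$. For even $j$, we
obtain $\blam_{f_*}\le(3/4)^S\eta^{\htau}$, so this constraint is declared
weakly active. For odd $j$, we obtain
$\blam_{f_*}\ge4^S\eta^{\htau}\ge m\eta^{\htau}$, so it is declared strongly
active. There are thus at least $T$ reversals.
\end{proof}

\section{Procedure ID0 and Superlinear Convergence} \label{sec:super}

We now show that the behavior in Theorem~\ref{th:exp} disappears when the
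residuals $\eta_k=\eta(z^k,\lambda^k)$ satisfy $\eta_{k+1}\le\eta_k^q$ for
some $q>1$. A test of this form is the one by which Algorithm sSQPa of
\cite[Section~5]{Wri03} accepts a step. Fix $\alpha\in(\tau,1]$, write
$x^*=(A,b,c)$, and put
\[
\gamma=\tfrac12\min(\htau,\tau-\htau),\qquad\mbox{so that}\qquad
\gamma<\htau<\tau-\gamma .
\]

\begin{assumption} \label{ass:M}
Assumption~\ref{ass:standing} holds, and there are $M\ge\max(2,n,m)$ and
$y\in\R^n$ such that
\[
\|x^*\|_\infty\le M,\qquad\|y\|_1\le M,\qquad c+A^Ty\le-e/M .
\]
The iterates satisfy $\lambda^k\ge0$, $\eta_k>0$, and
$\|x(z^k)-x^*\|_\infty\le M\eta_k^\alpha$.
\end{assumption}

Under Assumption~\ref{ass:standing} we have $\delta=O(\eta)$ near $\cS$
\cite[Section~2]{Wri03}. Any sequence converging to $\cS$ with
$\lambda^k\ge0$ and $\eta_k>0$ therefore satisfies Assumption~\ref{ass:M}
with $\alpha=1$ and some $M$. The example of Theorem~\ref{th:exp} satisfies
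it with $\alpha=1$ and $M=\max(n,m)$.

Let $U$ be a $p\times n$ matrix with orthonormal rows whose span contains
the columns of $A$, and hence $b$. For $v$ in this span, $\|Uv\|_\infty$
and $\|v\|_\infty$ are within a factor $M$ of each other. Let $\xi\in\R^N$
list the entries of $UA$, $Ub$, and $c$, so that $N=pm+p+m\le6D$. The
{\em weight} of a polynomial is the sum of the absolute values of its
coefficients. We define $\cR$ to be the set of all numbers
$|F(\xi)/G(\xi)|$, where $F$ and $G$ are integer polynomials of degree at
most $p$ and weight at most $p!$, and $G(\xi)\neq0$.

The next two lemmas show that every revision at a small residual is
accompanied by an element of $\cR$ of related size, and that $\cR$ cannot
contain many elements of widely different sizes.

\begin{lemma} \label{lem:gap}
Suppose that Assumption~\ref{ass:M} holds. There is a constant
$C_0\ge1/\gamma$, depending only on $\alpha$, $\tau$, and $\htau$, with the
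following property. If $\eta_{k+1}\le\eta_k\le M^{-C_0}$ and $\cR$ does not
meet $[\eta_{k+1},\eta_k^\gamma]$, then Procedure ID0 returns the same
partition at iterates $k$ and $k+1$.
\end{lemma}
\begin{proof}
Several estimates below require an inequality $\kappa M^j\eta^\sigma<1$,
where $\kappa$ and $j$ are absolute constants and $\sigma>0$ depends only
on $\alpha$, $\tau$, and $\htau$. Since $M\ge2$, we can choose $C_0$ so that
all of them hold for $\eta\le M^{-C_0}$. Let $(z,\lambda)$ be either of the
two iterates, with residual $\eta$.

Each $|c_i|$ lies in $\cR$. Put $\cJ=\{i\mid|c_i|<\eta_{k+1}\}\supset\cB$.
For $i\in\cJ$ we have $g_i(z)\ge-\eta-M\eta^\alpha\ge-\eta^\tau$, while for
$i\notin\cJ$ we have $g_i(z)<-\eta^\gamma+M\eta^\alpha<-\eta^\tau$. Hence
$\cA=\cJ$ at both iterates. For $i\notin\cJ$, the definition of $\eta$ gives
$\lambda_i\le\eta$. Zeroing these components leaves
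$\|\cL_z\|_\infty\le\eta+2M^2\eta\le\eta^\tau$, and so produces a point of
$\cF$.

Let $(A',b')$ be either $(A,b)$ or $(\nabla g(z),-\nabla\phi(z))$. For
$i\in\cJ$, we have
$y^Ta_i'\le-1/M+\eta+M^2\eta^\alpha\le-1/(2M)$. Consequently, every
$\tlam\ge0$ supported on $\cJ$ with $\|A'\tlam-b'\|_\infty\le1$ satisfies
\begin{equation} \label{lambound}
\|\tlam\|_1\le2M\,|y^TA'\tlam|\le2M^2(M+2)\le4M^3 .
\end{equation}
Thus $\cF$ is bounded and Lemma~\ref{lem:ID0} applies. For any $\tlam$ with
$\|\tlam\|_1\le4M^3$ we also have
\begin{equation} \label{resid}
\|\cL_z(z,\tlam)-(A\tlam-b)\|_\infty\le M\eta^\alpha(4M^3+1)\le\eta^\tau/2 .
\end{equation}

Fix $i\in\cJ$, and for $\rho\in[0,1/M]$ define
\[
\Phi(\rho)=\max\{\tlam_i\mid\tlam\ge0,\ \tlam_j=0\ (j\notin\cJ),\
\|UA\tlam-Ub\|_\infty\le\rho\}.
\]
The feasible set contains $\cS_\lambda$ and obeys \eqref{lambound}. The
function $\Phi$ is therefore nonnegative, nondecreasing, concave,
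continuous, and piecewise linear. Using concavity for the outer
inequalities and \eqref{resid} for the inner ones, we find that
\begin{equation} \label{compare}
\frac{\Phi(\eta^\tau)}{2M}\le\Phi\Bigl(\frac{\eta^\tau}{2M}\Bigr)
\le\blam_i\le\Phi(2M\eta^\tau)\le2M\,\Phi(\eta^\tau).
\end{equation}

On each linear piece we have $\Phi(\rho)=u+v\rho$ with $u,v\ge0$. We claim
that $u,v\in\cR$. A vertex of the feasible set vanishes outside some index
set $J$ and solves a nonsingular square system
\[
(UA)_{IJ}\,\tlam_J=(Ub)_I+\rho\,\varsigma,\qquad\varsigma\in\{-1,1\}^I .
\]
There are finitely many such systems, so one of them gives an optimal
vertex at two distinct values of $\rho$ in the piece. By Cramer's rule, $u$
and $v$ are either zero or ratios of determinants of order at most $p$
whose entries are components of $\xi$ or $\pm1$. This proves the claim.

Now let $\eta$ be any number in $[\eta_{k+1},\eta_k]$, so that $\cR$ misses
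$[\eta,\eta^\gamma]$, and consider a piece that contains $\eta^\tau$. By
\eqref{lambound}, $v\le4M^3\eta^{-\tau}\le1/\eta$. Since $1/v\in\cR$ when
$v>0$, it follows that $v<\eta^{-\gamma}$. Also, either $u>\eta^\gamma$ or
$u<\eta$. Hence
\[
\Phi(\eta^\tau)>\eta^\gamma\qquad\mbox{or}\qquad
\Phi(\eta^\tau)\le2\eta^{\tau-\gamma}<\eta^\gamma .
\]
By continuity, the same alternative holds throughout
$[\eta_{k+1},\eta_k]$. Under the first, \eqref{compare} gives
$\blam_i\ge\eta^\gamma/(2M)\ge m\eta^{\htau}$ at both iterates. Under the
second, it gives $\blam_i\le4M\eta^{\tau-\gamma}<\eta^{\htau}$ at both. By
Lemma~\ref{lem:ID0}, the two verdicts on $i$ agree.
\end{proof}

\begin{lemma} \label{lem:scales}
Whatever the vector $\xi\in\R^N$, the set $\cR$ contains no positive
numbers $t_1,\dots,t_K$ with $K=16N$, $t_1\le1/2$, and
$t_{j+1}\le t_j^{2p}$ for $j=1,\dots,K-1$.
\end{lemma}
\begin{proof}
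Suppose that it does. Put $Q=2p$, and write $t_j=F_j(\xi)/G_j(\xi)$,
changing the sign of $F_j$ if necessary. For $a\in\{0,\dots,Q-1\}^K$, let
$t^a=\prod_jt_j^{a_j}$. If $a\ne a'$ and, say, $a_j>a_j'$ at the last index
where they differ, then
\[
t^a/t^{a'}\le t_j\prod_{i<j}t_i^{-(Q-1)}\le t_1\le\tfrac12 .
\]
In any nonempty collection of the numbers $t^a$, the largest therefore
exceeds the sum of the others. These numbers thus satisfy no nontrivial
linear relation with coefficients in $\{-1,0,1\}$.

Now consider the $Q^{16N}$ integer polynomials
$P_a=\prod_jF_j^{a_j}G_j^{Q-1-a_j}$. Each has degree at most $KQp=8NQ^2$ and
weight at most $(p!)^{KQ}\le2^{4NQ^3}$. The number of monomials of degree
at most $8NQ^2$ is
\[
\binom{8NQ^2+N}{N}\le\bigl(3(8Q^2+1)\bigr)^N\le Q^{7N}.
\]
In a sum of the $P_a$ over a subset of the indices $a$, the number of
possible values of each coefficient is at most
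\[
2\,Q^{16N}2^{4NQ^3}+1\le2^{8NQ^3}\le2^{Q^{7N}} .
\]
There are thus at most $2^{Q^{14N}}$ different sums, but $2^{Q^{16N}}$
subsets. Two subsets must give the same sum, so that
$\sum_a\epsilon_aP_a=0$ for some $\epsilon_a\in\{-1,0,1\}$, not all zero.
Evaluating at $\xi$ and dividing by $\prod_jG_j(\xi)^{Q-1}$ gives
$\sum_a\epsilon_at^a=0$, a contradiction.
\end{proof}

\begin{theorem} \label{th:super}
Suppose that Assumption~\ref{ass:M} holds, that $\eta_0\le1/2$, and that
$\eta_{k+1}\le\eta_k^q$ for all $k$, where $q>1$. Then the number of
revisions made by Procedure ID0 along the sequence is at most
\[
C\left(D+\frac{D\log2p+\log\log M}{\log q}\right),
\]
where $C$ depends only on $\alpha$, $\tau$, and $\htau$.
\end{theorem}
\begin{proof}
Define
\[
k_0=\left\lceil\frac{\log(C_0\log M)}{\log q}\right\rceil,\qquad
h=\left\lceil\frac{\log(2p/\gamma)}{\log q}\right\rceil .
\]
For $k\ge k_0$ we have $\eta_k\le2^{-q^k}\le M^{-C_0}$, and hence
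$\eta_k^\gamma\le1/2$. If the outputs at iterates $k\ge k_0$ and $k+1$
differ, then Lemma~\ref{lem:gap} provides a number
$t(k)\in\cR\cap[\eta_{k+1},\eta_k^\gamma]$. For two such indices with
$k'\ge k+1+h$, we have
\[
t(k')\le\eta_{k'}^\gamma\le\eta_{k+1}^{\gamma q^h}\le t(k)^{2p}.
\]
If there were $16N(h+1)$ such indices, then taking every $(h+1)$st of them
would contradict Lemma~\ref{lem:scales}. The number of revisions is thus at
most $k_0+16N(h+1)$, and the result follows from $N\le6D$.
\end{proof}

Apart from the term $\log\log M$, this bound does not depend on the sizes
of the positive multipliers, the slacks of the inactive constraints, or the
singular values of the constraint Jacobian. On $\cP$ the constant $M$ can
be controlled as well, and we obtain a match with Theorem~\ref{th:lower}.

\begin{corollary} \label{co:optimal}
Let $0<\htau<\tau<1/2$. Consider the scheme that first calls Procedure ID0
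when $\eta_k\le1/2$, calls it again whenever $\eta_k$ is at most the
$(2n)$th power of its value at the previous call, and repeats its
announcement between calls. This scheme is consistent on $\cP$. On every
problem in $\cP$ and every admissible sequence with all $r_k\le1$, it makes
at most $CD$ revisions, where $C$ depends only on $\tau$ and $\htau$.
\end{corollary}
\begin{proof}
On $\cP$ the residual vanishes only on $\cS$, so $0<\eta_k\to0$. There are
therefore infinitely many calls, and consistency follows from that of
Procedure ID0.

We verify Assumption~\ref{ass:M} with $\alpha=1/2$. By \eqref{classP} and
$\phi(z^*)\le\phi(-e_n)$, we have $\|z^*\|\le10$. The functions and their
gradients are thus bounded by absolute constants within distance $1$ of
$z^*$. By convexity, $y=-e_n-z^*$ satisfies $c+A^Ty\le-e/4$. Hence
$\|\lambda^*\|_1\le4|b^Ty|=O(1)$ for all $\lambda^*\in\cS_\lambda$.

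Let $\lambda\ge0$ and $\delta(z,\lambda)\le1$. Convexity and \eqref{kkt}
give
\begin{align*}
\cL_z(z,\lambda)^T(z-z^*)
&\ge\tfrac12\|z-z^*\|^2+(\lambda-\lambda^*)^T(g(z)-g(z^*))\\
&\ge\tfrac12\|z-z^*\|^2+\lambda^Tg(z)-(\lambda^*)^Tg(z).
\end{align*}
The left-hand side is at most $\eta$. Moreover, $g_i(z)\le\eta$ and
$-\lambda_ig_i(z)\le\eta\max(\lambda_i,|g_i(z)|)$ for each $i$. It follows
that $\|z-z^*\|^2=O(m\eta)$, and so $\|x(z)-x^*\|_\infty=O(\sqrt{m\eta})$.
Assumption~\ref{ass:M} therefore holds with $M=O(n+m)$. Apply
Theorem~\ref{th:super} with $q=2n$ to the subsequence of calls, and use
$p\le n$ and $m\le D$.
\end{proof}

\section{Summary and Open Questions} \label{sec:summary}

Given error bounds, a deterministic scheme for telling weakly active from
strongly active constraints needs exactly $pm-p(p-1)/2$ revisions in the
worst case, while a scheme for the active set needs $m$. The count is the
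same under the assumptions of \cite{Wri03} and on the strongly convex class
$\cP$. Procedure ID0 can exceed it by a superpolynomial factor when called
at every point of a linearly convergent sequence. With $\tau<1/2$ and the
spacing of Corollary~\ref{co:optimal}, its count on $\cP$ can be improved
by at most a constant factor.

We do not know whether the factor $\log2p$ in Theorem~\ref{th:super} is
needed when $q=2$, or whether the exact value $D$ can be attained with a
polynomial number of linear programs per step. It would also be of interest
to reduce the size of the example in Theorem~\ref{th:exp} to $O(s)$ for all
parameter values, and to find the corresponding counts for problems with
equality or semidefinite constraints.

\appendix

\section{Semialgebraic Sets} \label{app:sa}

The proof of Theorem~\ref{th:upper} uses the following facts from
\cite[Sections~2.2 and~2.8]{BCR98}, with $\dim\emptyset=-1$.
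\begin{enumerate}
\item A subset of a Euclidean space that is defined by a first-order
formula in polynomial equations and inequalities is semialgebraic.
\item The dimension of a finite union of semialgebraic sets is the largest
of their dimensions, and the dimension of a product is the sum.
\item The image of a semialgebraic set $E$ under a semialgebraic map is
semialgebraic and has dimension at most $\dim E$.
\item If $E$ is semialgebraic and nonempty, then
$\dim(\overline{E}\setminus E)<\dim E$.
\end{enumerate}

\end{document}
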